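\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\rate}{\mathfrak{R}}
\newcommand{\ks}{\kappa_{\mathrm{sys}}}

\title{Minimax Rates for Bandit Control at Every Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
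We study the control of a known linear system under adversarial perturbations, adversarial convex costs and bandit feedback. For $\alpha$-strongly convex and $\beta$-smooth costs, \citet{sunlu} gave an $\tilde O((\beta/\alpha)\sqrt T)$ regret bound, and asked whether strong convexity is necessary for the rate $\sqrt T$.

We determine the minimax regret jointly in $\alpha$, $\beta$ and $T$. For bounded Lipschitz costs and $0\le\alpha\le1\le\beta\le\infty$, it is
\[
\tilde\Theta\Big(\min\big\{(\beta/\alpha)^{1/4}\sqrt T,\ \ \beta^{1/5}T^{3/5},\ \ \alpha^{-1/5}T^{3/5},\ \ T^{2/3}\big\}\Big).
\]
The dependence on the condition number thus improves from linear to a fourth root. Either smoothness or strong convexity alone gives $\tilde O(T^{3/5})$, improving on $\tilde O(T^{2/3})$, and neither alone gives $\tilde O(\sqrt T)$. One polynomial-time algorithm attains all of these rates. It is a black-box reduction from bandit convex optimization with memory (BCO-M) to the same problem without memory.
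\end{abstract}

\section{Introduction}

Since the work of \citet{kalman}, the central model of optimal control has been the partially observable linear system
\begin{equation}\label{eq:lds}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+e_t .
\end{equation}
Here $x_t$ is a hidden state, $w_t$ is a perturbation and $e_t$ is observation noise. The controller sees $y_t$, applies $u_t$ and pays $c_t(y_t,u_t)$. The classical theory takes the noise to be stochastic and the cost to be a known quadratic.

Online non-stochastic control \citep{agarwal19} lets an adversary choose both the noise and the convex costs. A controller is judged by its regret against a policy class $\Pi$,
\begin{equation}\label{eq:regret}
\Reg_T^\Pi=\sum_{t=1}^Tc_t(y_t,u_t)-\min_{\pi\in\Pi}\sum_{t=1}^Tc_t(y_t^\pi,u_t^\pi),
\end{equation}
where $(y^\pi_t,u^\pi_t)$ is the trajectory of $\pi$ under the same noise. Under \emph{bandit feedback}, all that the controller learns about $c_t$ is the amount it paid.

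With full information, convexity suffices for $\tilde O(\sqrt T)$ regret. With bandit feedback, the known guarantees depend on curvature. \citet{cassel} obtained $\tilde O(T^{2/3})$ for smooth convex costs. \citet{suggala} obtained $\tilde O(\sqrt T)$ for strongly convex quadratics, and \citet{sunlu} extended this to all $\alpha$-strongly convex and $\beta$-smooth costs, with the bound $\tilde O((\beta/\alpha)\sqrt T)$. Sun and Lu left open whether strong convexity is necessary. Their problem is a case of the following question.

\begin{quote}
\emph{How does the best achievable regret in bandit control depend on the curvature of the costs?}
\end{quote}

We answer it up to logarithmic factors. Let $0\le\alpha\le1\le\beta\le\infty$, where $\alpha=0$ means that no strong convexity is assumed and $\beta=\infty$ means that no smoothness is assumed. With division by zero read as $\infty$, define
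\begin{equation}\label{eq:rate}
\tau_\star=\min\Big\{(\beta/\alpha)^{1/2},\ (\beta^2T)^{1/5},\ (T/\alpha^2)^{1/5},\ T^{1/3}\Big\},
\qquad \rate(\alpha,\beta,T)=\sqrt{\tau_\star T}.
\end{equation}
Then $\rate$ is the minimum displayed in the abstract. Theorem~\ref{thm:control} gives a polynomial-time controller with regret $\tilde O(\rate)$. Theorem~\ref{thm:lower} shows that every controller has regret $\tilde\Omega(\rate)$ on a fixed two-dimensional system. Hence $\tilde O(\sqrt T)$ regret is achievable over this class of costs exactly when $\beta/\alpha$ is polylogarithmic in $T$. Table~\ref{tab:results} lists the four regimes.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|c|}
\hline
Cost type & Previous upper bound & This work\\ \hline
strongly convex, smooth & $\tilde O((\beta/\alpha)\sqrt T)$ \citep{sunlu} & $\tilde\Theta((\beta/\alpha)^{1/4}\sqrt T)$\\ \hline
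convex, smooth & $\tilde O(T^{2/3})$ \citep{cassel} & $\tilde\Theta(\beta^{1/5}T^{3/5})$\\ \hline
strongly convex & $\tilde O(T^{2/3})$ (mini-batching) & $\tilde\Theta(\alpha^{-1/5}T^{3/5})$\\ \hline
convex & $\tilde O(T^{2/3})$ (mini-batching) & $\tilde\Theta(T^{2/3})$\\ \hline
\end{tabular}
\caption{Regret under adversarial perturbations and bandit feedback. Each entry of the last column applies when it is the smallest of the four. ``Mini-batching'' is the reduction of \citet{arora} applied to a $\sqrt T$-regret algorithm for bandit convex optimization. We claim no novelty for the last row.}
\label{tab:results}
\end{table}

\subsection{Technical Overview}

Without memory, bandit convex optimization (BCO) has $\tilde O(\sqrt T)$ regret under no curvature assumption. The algorithms that achieve this jump between distant points, and in control a jump is costly. Holding each decision for $\tau$ rounds gives regret $\sqrt{\tau T}+T/\tau$, which is at best $T^{2/3}$. We reduce the second term as follows.

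\begin{enumerate}
\item \textbf{Slow and reversible exploration.} Suppose that we have a reference sequence of decisions. To try a new point, we move to it linearly over $\tau$ rounds, stay for a while, and return at the same speed. If this \emph{excursion} starts at a random time, then in any given round we are as likely to be leaving as returning, and the first-order effect of memory cancels. An excursion over distance $S$ costs about $\min\{S/\tau,\beta S^2/\tau^2\}$ per round. Strong convexity refunds about $\alpha S^2$ per round, because we pass through the interior of a segment. The value $\tau_\star$ is the time scale at which the net cost falls to $\sqrt{\tau/T}$ for all $S\le1$.

\item \textbf{Removing the reference sequence.} Excursions occupy a constant fraction of the time, so they remove only a constant fraction of the regret of the reference sequence. We therefore stack $O(\log T)$ levels, each using the level below as its reference. A low level receives feedback only when all higher levels are idle, which is exponentially rare. Its influence on the decision is also exponentially small, and the second effect dominates.

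\item \textbf{A matching obstruction.} The lower bound hides a small bounded signal under a multi-scale random walk and charges for changes in the control. Time scales above $\tau_\star$ are observed too few times to reveal the signal. Time scales below $\tau_\star$ require more movement than the controller can afford.
\end{enumerate}

\subsection{Related Work}

\citet{agarwal19} reduced non-stochastic control to online learning with memory \citep{anava}; see \citet{hazansingh} for a survey. We use the policy class of \citet{ssh}, and the notions of affine memory and invertibility of \citet{simchowitz}.

Bandit control was introduced by \citet{cassel} and \citet{gradu}. Stochastic and semi-adversarial perturbations are treated by \citet{cassel}, \citet{snh} and \citet{yan}. In the stochastic case, the bound of Cassel and Koren scales as $(\beta/\alpha)^{1/2}\sqrt T$. The closest works to ours are \citet{suggala} and \citet{sunlu}, both based on Newton-type updates. The former also gives an $\tilde\Omega(T^{2/3})$ lower bound for BCO-M with smooth quadratic losses, which the latter cites as evidence that $T^{2/3}$ cannot be improved without strong convexity. The losses in that lower bound adapt to the learner's earlier decisions. Our results show that it does not extend to the oblivious control problem.

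Polynomial-time BCO with $\tilde O(\sqrt T)$ regret is due to \citet{bubeck}, with improvements by \citet{fokkema}, \citet{bakhtiari} and \citet{hezhang}. We use such an algorithm as a black box. Several other ingredients have known sources. The Bernoulli schedule that starts our excursions is that of \citet{cassel}. Stacking learners through convex combinations comes from online boosting \citep{beygelzimer}, which has been applied to full-information control \citep{boostcontrol} and to bandits without memory \citep{brukhim}. Rotating among copies of a learner is the device of \citet{weinberger} for delays. Our cancellation uses the basic identity for exchangeable pairs \citep{stein}.

An $\Omega(\sqrt T)$ lower bound for strongly convex smooth losses is due to \citet{shamir}. The multi-scale random walk was introduced by \citet{dekel} for their $\tilde\Omega(T^{2/3})$ bound on bandits with switching costs. \citet{gan} determined the logarithmic factors in that problem, with an algorithm that makes temporary detours to other arms. Our lower bound combines the walk of Dekel et al.\ with different costs and a separate information bound at each scale.

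\section{Preliminary}

\subsection{Online non-stochastic control with bandit feedback}

The controller knows the horizon $T\ge2$, the matrices in \eqref{eq:lds}, and the constants below. We take $\kappa,\ks,R_{w,e},R_\M,G_c\ge1$ and $\gamma\in(0,1)$.

\begin{assumption}[Stabilizability]\label{asm:stable}
We have $\|B\|,\|C\|\le\ks$. A known matrix $K$ satisfies $\|K\|\le\kappa$ and $\|(A+BKC)^i\|\le\kappa^2(1-\gamma)^i$ for all $i\ge0$.
\end{assumption}

This follows from the usual assumption of $(\kappa,\gamma)$-strong stabilizability.

\begin{assumption}[Bounded oblivious adversary]\label{asm:noise}
The initial state and the sequences $(w_t)$, $(e_t)$, $(c_t)$ are fixed in advance, and $\|x_1\|,\|w_t\|,\|e_t\|\le R_{w,e}$.
\end{assumption}

Let $y_t(K)$ be the observation at time $t$ when $u_s=Ky_s$ is played throughout, and let $y_t(K)=0$ for $t\le0$.

\begin{definition}[Disturbance response controllers]
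The class $\M=\M(m_0,R_\M)$ consists of the policies
\[
u_t=Ky_t+\sum_{k=0}^{m_0-1}M^{[k]}y_{t-k}(K),\qquad M^{[k]}\in\R^{d_u\times d_y},\quad \sum_{k}\|M^{[k]}\|\le R_\M .
\]
We identify $\M$ with a convex body in $\R^d$, where $d=m_0d_ud_y$.
\end{definition}

The costs need to be regular only on a ball of radius $R$, where
\begin{equation}\label{eq:radii}
\begin{gathered}
R_y=R_{w,e}\Big(1+\frac{\ks\kappa^2(1+\ks\kappa)}{\gamma}\Big),\qquad
R_G=1+\frac{3(1+\kappa)\kappa^2\ks^2}{\gamma^3},\\
R=R_y(1+\kappa+R_GR_\M).
\end{gathered}
\end{equation}

\begin{assumption}[Costs]\label{asm:cost}
On the centered ball of radius $R$ in $\R^{d_y+d_u}$, each $c_t$ takes values in $[0,G_c]$ and is $G_c$-Lipschitz, $\alpha$-strongly convex and $\beta$-smooth. Here $0\le\alpha\le1\le\beta\le\infty$.
\end{assumption}

The setting of \citet{sunlu} has $\alpha>0$ and $\beta<\infty$. A bound on the cost values is implicit in their analysis; we state it explicitly, as do \citet{cassel}.

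\subsection{Bandit convex optimization with memory (BCO-M)}

Let $\K\subset\R^d$ be a convex body. In round $t\in[T]$ the learner plays $z_t\in\K$ and observes the number $f_t(z_{t-m+1:t})$. The losses are fixed in advance. The regret against $z\in\K$ is
\[
\Reg_T(z)=\sum_{t=1}^T\big(f_t(z_{t-m+1:t})-f_t(z,\dots,z)\big).
\]

\begin{assumption}[Affine memory]\label{asm:affine}
There are vectors $B_t$ and matrices $G^{[i]},Y_t$, with $Y_t=0$ for $t\le0$, such that
\[
f_t(z_{t-m+1:t})=\ell_t\big(P_t(z_{t-m+1:t})\big),\qquad
P_t(z_{t-m+1:t})=B_t+\sum_{i=0}^{m-1}G^{[i]}Y_{t-i}z_{t-i}.
\]
For some $R_G,D\ge1$, we have $\sum_{i=0}^{m-1}(1+i^2)\|G^{[i]}\|\le R_G$ and $\|Y_t(z-z')\|\le D$ for all $z,z'\in\K$. There are a matrix $J$ with $\|J\|\le1$ and a number $\kappa_G\in(0,1]$ such that every finitely supported sequence $(v_t)_{t\in\mathbb Z}$ satisfies
\begin{equation}\label{eq:invert}
\sum_{t}\Big\|J\sum_{i=0}^{m-1}G^{[i]}v_{t-i}\Big\|^2\ge\kappa_G\sum_t\|v_t\|^2 .
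\end{equation}
\end{assumption}

\begin{assumption}[Curvature and regularity]\label{asm:curv}
On the convex set $\mathcal Z_t=P_t(\K^m)$, the function $\ell_t$ takes values in $[0,1]$, is $1$-Lipschitz and $\beta$-smooth, and $P\mapsto\ell_t(P)-\frac\alpha2\|JP\|^2$ is convex. Here $0\le\alpha\le1\le\beta\le\infty$.
\end{assumption}

Taking $J=I$ gives ordinary strong convexity and the invertibility condition used by \citet{sunlu}. Apart from textbook inequalities, our proofs rely on one external result.

\begin{theorem}[{\citealp[Theorem 1]{fokkema}; \citealp{bakhtiari}}]\label{thm:known}
Let $F_1,\dots,F_n:\K\to[0,1]$ be fixed convex functions. In step $k$, a learner plays $o_k\in\K$ and observes $F_k(o_k)+\eta_k$. Conditionally on the past and on $o_k$, suppose that $\E\eta_k=0$ and $\E\exp(\eta_k^2)\le2$. Given $n$ and $\delta$, there is an algorithm such that, with probability at least $1-\delta$,
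\[
\sup_{z\in\K}\sum_{k=1}^n\big(F_k(o_k)-F_k(z)\big)\le d^{3/2}\sqrt n\ \mathrm{polylog}(n,d,1/\delta).
\]
It runs in polynomial time given a separation oracle and inner and outer balls for $\K$.
\end{theorem}

The exponent $3/2$ is from the second reference. The first has exponent $7/2$, which suffices for all our rates in $\alpha$, $\beta$ and $T$. We use the theorem in the following form.

\begin{observation}[Base learner]\label{obs:base}
There are an algorithm $\mathcal B$ and a number $\Gamma=d^{3/2}\,\mathrm{polylog}(dT)$ with the following property. The algorithm always has a \emph{pending action} in $\K$, determined by its random seed and the bits it has received. Let $n\le T$ and convex functions $F_1,\dots,F_n:\K\to[0,1]$ be fixed and unknown to $\mathcal B$. Suppose that the $k$th bit is a fresh Bernoulli variable with mean $F_k(o_k)$, where $o_k$ is the action then pending. Then
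\[
\E\sum_{k=1}^n\big(F_k(o_k)-F_k(z)\big)\le\Gamma\sqrt n\qquad\text{for every }z\in\K.
\]
\end{observation}

\begin{proof}
A centered Bernoulli variable $\eta$ has $\E\exp(\eta^2)\le1+2\E\eta^2\le3/2$, so Theorem~\ref{thm:known} applies. Taking $\delta$ inverse polynomial in $dT$ gives the bound in expectation for a known horizon. Now restart on epochs of lengths $1,2,4,\dots$. The first $n$ steps meet only epochs of length at most $n$, and the square roots of these lengths sum to at most $4\sqrt n$. An unfinished epoch can be padded with zero losses without changing its regret.
\end{proof}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and operator norms, $[n]=\{1,\dots,n\}$ and $z_{s:t}=(z_s,\dots,z_t)$. A function is $\beta$-smooth on a set if it is differentiable there with $\beta$-Lipschitz gradient; for $\beta=\infty$ nothing is required. In statements about control, $\tilde O$ and $\tilde\Theta$ hide powers of $\log(dT)$ and polynomials in $\kappa,\ks,1/\gamma,R_{w,e},R_\M,G_c$. They also hide powers of $d$ when $d$ is not displayed. They never hide $\alpha$ or $\beta$.

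\section{Improved Bandit Convex Optimization with Memory}

This section reduces BCO-M to the base learner $\mathcal B$. The reduction needs no stability property of $\mathcal B$, and no access to $B_t$, $Y_t$ or any Hessian information.

\subsection{BCO-M algorithm}

Fix an integer $\tau\ge\max\{2,m\}$. Put $N=6\tau$ and $L=\lceil5\log T\rceil$. An excursion lasts $N$ rounds and follows the trapezoid
\[
\psi(a)=\max\big\{0,\ \min\{a/\tau,\ 1,\ 5-a/\tau\}\big\}\quad(a\in\mathbb Z),\qquad \psi(\infty)=0 .
\]
It rises for $\tau$ rounds, stays at $1$ for $3\tau$ rounds, falls for $\tau$ rounds and rests at $0$ for $\tau$ rounds.

For every level $j\in[L]$ and integer $s$, take independent variables
\[
b_{j,s}\sim\mathrm{Ber}(1/N),\qquad r_{j,s}\sim\mathrm{Unif}\{0,\dots,N-1\},\qquad U_{j,s}\sim\mathrm{Unif}[0,1].
\]
Only those with $-2N<s\le T$ are used. Level $j$ \emph{starts an excursion} at time $s$ if
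\[
\chi_{j,s}:=b_{j,s}\prod_{i=1}^{N-1}(1-b_{j,s-i})=1 .
\]
Two starts at the same level are at least $N$ apart. If $\chi_{j,s}=1$ and $s\le t<s+N$, we call level $j$ \emph{active} at time $t$, with \emph{phase} $\theta_{j,t}=t-s$. If there is no such $s$, the level is \emph{idle} and $\theta_{j,t}=\infty$.

Each level owns four independent copies $\mathcal B_{j,0},\dots,\mathcal B_{j,3}$ of $\mathcal B$. Let $k(s)=\lfloor s/N\rfloor\bmod4$. The \emph{target} $o_{j,s}$ is the pending action of $\mathcal B_{j,k(s)}$ at the end of round $s-2N$, or its initial action if $s-2N\le0$.

\begin{algorithm}[ht]
\caption{Stacked Excursions}\label{alg:bco}
\begin{algorithmic}[1]
\REQUIRE convex body $\K$, horizon $T$, ramp length $\tau$, a fixed point $z_\circ\in\K$.
\STATE Draw the variables $b,r,U$ and initialize the $4L$ copies of $\mathcal B$.
\FOR{$t=1,\dots,T$}
\STATE Set $z^{(0)}_t=z_\circ$.
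\FOR{$j=1,\dots,L$}
\STATE Set $O_{j,t}=o_{j,t-\theta_{j,t}}$ if level $j$ is active, and $O_{j,t}=z_\circ$ otherwise.
\STATE Set $z^{(j)}_t=z^{(j-1)}_t+\psi(\theta_{j,t})\big(O_{j,t}-z^{(j-1)}_t\big)$.
\ENDFOR
\STATE Play $z_t=z_t^{(L)}$ and observe the loss $\hat f_t\in[0,1]$.
\IF{some level is active}
\STATE Let $j$ be the highest active level, and let $s=t-\theta_{j,t}$.
\STATE If $\theta_{j,t}=r_{j,s}$, send the bit $\mathbf 1\{U_{j,t}\le\hat f_t\}$ to $\mathcal B_{j,k(s)}$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Every decision is a convex combination of points of $\K$, so the algorithm is proper. A round takes $O(d\log T)$ operations and at most one update of a base learner. To state the guarantee, put $\bar D=R_GD$ and $\mu=\alpha\kappa_G/(144R_G^2)$, and define
\begin{equation}\label{eq:err}
\err(\tau)=\sup_{0<S\le\bar D}\Big(\min\Big\{\frac S\tau,\ \frac{\beta S^2}{\tau^2}\Big\}-\mu S^2\Big)\ \ge 0 .
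\end{equation}

\begin{theorem}[BCO-M regret guarantee]\label{thm:bco}
Under Assumptions~\ref{asm:affine} and~\ref{asm:curv}, for every integer $\tau\ge\max\{2,m\}$ and every $z\in\K$, Algorithm~\ref{alg:bco} satisfies
\begin{equation}\label{eq:main}
\E[\Reg_T(z)]\le70\,\Gamma\sqrt{\tau T}+5T\,\err(\tau)+\alpha m\bar D^2+1 .
\end{equation}
For $\tau=\max\{2,m,\lceil12R_G\tau_\star/\sqrt{\kappa_G}\rceil\}$ we have $T\,\err(\tau)\le\bar D^2\sqrt{\tau_\star T}$, and therefore
\[
\E[\Reg_T(z)]\le d^{3/2}\,\rate(\alpha,\beta,T)\cdot\mathrm{poly}\big(m,R_G,D,1/\kappa_G,\log(dT)\big).
\]
\end{theorem}

The theorem also covers any bounded Lipschitz loss that is jointly convex in the last $m$ decisions. Take $J=I$ and $Y_t=I$ for $t\ge1$, and let $G^{[i]}$ embed $\R^d$ as the $i$th block of $\R^{md}$. We sketch the proof here and give it in full in Appendix~\ref{app:bco}.

\subsection{Proof Sketch}

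Let $\mathcal R_j$ be the expected regret of the sequence $(z^{(j)}_t)_t$ against $z$. In a given round, let $q$ be the probability that a given level is idle, and let $\lambda=\E\psi(\theta_{j,t})$.

\paragraph{Step 1: regret of the base learners.}
The loss of the level-$j$ sequence, including the effect of memory, is a convex function of the current target. Once we condition on the schedule and on the lower levels, these functions are fixed in advance. Level $j$ therefore does nearly as well as if all its targets were $z$. It is observed only when the $L-j$ higher levels are idle, so the gap is $O(\Gamma\sqrt{\tau T}\,q^{-(L-j)/2})$.

\paragraph{Step 2: bounding the moving cost.}
It remains to analyze excursions toward the fixed point $z$. Ignoring memory, they multiply the regret of the level below by at most $1-\lambda$. The symmetry of $\psi$ shows that memory adds about $T\,\err(\tau)$.

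\paragraph{Step 3: summing over levels.}
The first two steps bound $\mathcal R_j$ in terms of $\mathcal R_{j-1}$. The shape of $\psi$ gives $1-\lambda\le0.95\sqrt q$, so the contributions of the base learners form a convergent geometric series.

\section{Optimal Regret for Bandit Non-stochastic Control}

The controller runs Algorithm~\ref{alg:bco} over $\K=\M$. It recovers $y_t(K)$ by subtracting the effect of its own inputs from the observation.

\begin{algorithm}[ht]
\caption{Bandit Control by Stacked Excursions}\label{alg:control}
\begin{algorithmic}[1]
\REQUIRE matrices $A,B,C,K$, class $\M$, cost bound $G_c$, horizon $T$, ramp length $\tau$.
\STATE Start Algorithm~\ref{alg:bco} with $\K=\M$ and $z_\circ=0$. Set $\hat x_1=0$.
\FOR{$t=1,\dots,T$}
\STATE Observe $y_t$ and compute $y_t(K)=y_t-C\hat x_t$.
\STATE Get the decision $M_t$ of Algorithm~\ref{alg:bco}, and set $v_t=\sum_{k=0}^{m_0-1}M_t^{[k]}y_{t-k}(K)$.
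\STATE Play $u_t=Ky_t+v_t$ and return $\hat f_t=c_t(y_t,u_t)/G_c$ to Algorithm~\ref{alg:bco}.
\STATE Set $\hat x_{t+1}=(A+BKC)\hat x_t+Bv_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The following lemma, proved in Appendix~\ref{app:reduction}, transfers the BCO-M guarantee.

\begin{lemma}[Control reduction]\label{lem:reduction}
Suppose that Assumptions~\ref{asm:stable}--\ref{asm:cost} hold. There is a BCO-M instance on $\K=\M$ that satisfies Assumptions~\ref{asm:affine} and~\ref{asm:curv} with curvature parameters $(\alpha/G_c,\beta)$, with $R_G$ as in \eqref{eq:radii}, and with
\[
m=1+\lceil\gamma^{-1}\log(RT^2)\rceil,\qquad D=2R_\M R_y,\qquad \kappa_G=1/(1+\kappa^2).
\]
The regret of Algorithm~\ref{alg:control} and the regret of Algorithm~\ref{alg:bco} on this instance satisfy
\[
\E[\Reg_T^\M]\le G_c\Big(\max_{z\in\K}\E[\Reg_T(z)]+3\Big).
\]
The same holds if strong convexity is weakened to convexity of $c_t(y,u)-\frac{\alpha}{2(1+\kappa^2)}\|u-Ky\|^2$.
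\end{lemma}

\begin{theorem}[Bandit control regret guarantee]\label{thm:control}
Suppose that Assumptions~\ref{asm:stable}--\ref{asm:cost} hold, possibly with the weaker convexity condition of Lemma~\ref{lem:reduction}. Choose $\tau$ as in Theorem~\ref{thm:bco} for the instance of that lemma. Then Algorithm~\ref{alg:control} runs in polynomial time and
\[
\E[\Reg_T^\M]\le\tilde O\Big(d^{3/2}\min\big\{(\beta/\alpha)^{1/4}\sqrt T,\ \beta^{1/5}T^{3/5},\ \alpha^{-1/5}T^{3/5},\ T^{2/3}\big\}\Big).
\]
\end{theorem}

\begin{proof}
Combine Theorem~\ref{thm:bco} with Lemma~\ref{lem:reduction}, and use $\rate(\alpha/G_c,\beta,T)\le G_c^{1/4}\,\rate(\alpha,\beta,T)$. The set $\M$ is a norm ball, and singular value decompositions give a separation oracle for it.
\end{proof}

For a stable system we can take $K=0$. The rate $\sqrt T$ then needs strong convexity only in the control, and the cost may be flat in the observation.

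The next theorem shows that the dependence on $\alpha$, $\beta$ and $T$ is optimal. It allows any randomized controller, with no limit on computation or on the size of the controls.

\begin{theorem}[Matching lower bound]\label{thm:lower}
There is a fully observed system with $d_y=2$, $d_u=1$ and a constant perturbation for which the following holds, with $\M=\M(1,1)$ and with absolute constants $\kappa,\ks,\gamma,R_{w,e},G_c$. Let $T\ge2$ and $0\le\alpha\le1\le\beta\le\infty$, with $\beta\ge10\alpha$. For every controller there is a fixed sequence of costs satisfying Assumption~\ref{asm:cost} such that
\[
\E[\Reg_T^\M]\ge\frac{\rate(\alpha,\beta,T)}{25000\,\log_2^{3/2}(2T)}-1 .
\]
If $\beta<\infty$, the costs are infinitely differentiable and $\|\nabla c_t(y,u)\|\le\beta\|(y,u)\|$ everywhere.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The restriction $\beta\ge10\alpha$ excludes only condition numbers below $10$, where Theorem~\ref{thm:control} gives $\tilde O(\sqrt T)$. For $\alpha=0$ and $\beta=1$, the costs meet every requirement of \citet{sunlu} except a constant modulus of strong convexity, and the regret is $\tilde\Omega(T^{3/5})$. This settles their question: strong convexity cannot be dropped from their theorem.

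\section{Conclusion}

We have determined, up to logarithmic factors, how the minimax regret of bandit non-stochastic control depends on strong convexity, smoothness and the horizon. All four regimes have the form $\sqrt{\tau_\star T}$, where $\tau_\star$ is the shortest time scale on which the controller can afford to explore.

Our guarantees hold in expectation, for a known system and an oblivious adversary, and the ramp length is tuned using $\alpha$ and $\beta$. We have not optimized the dependence on the dimension or the system constants. We leave open whether the same rates are attainable when the system or the curvature is unknown.

\appendix

\section{Proof of Theorem~\ref{thm:bco}}\label{app:bco}

We first record the properties of the schedule. We then bound the regret of the base learners and the moving cost, and finally sum over the levels. Throughout, fix $z\in\K$ and write
\[
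P_t^{(j)}=P_t\big(z^{(j)}_{t-m+1:t}\big),\qquad P^*_t=P_t(z,\dots,z),\qquad
\mathcal R_j=\E\sum_{t=1}^T\big(\ell_t(P_t^{(j)})-\ell_t(P_t^*)\big).
\]
Thus $\mathcal R_0\le T$ and $\mathcal R_L=\E[\Reg_T(z)]$. Decisions at times $t\le0$ play no role, because $Y_t=0$ there. Put
\[
p=(1-1/N)^{N-1}\in[1/e,1/2],\qquad q=1-p,\qquad\lambda=2p/3 .
\]

\subsection{Properties of the Schedule}

Let $\F_s$ be the $\sigma$-algebra generated by the seeds of all base learners and by all $b_{j,s'},r_{j,s'},U_{j,s'}$ with $s'\le s$. It determines the run through round $s$, including the pending actions at the end of that round. For $0\le j\le L$, let $\HH_{j,t}$ be generated by $\F_{t-2N}$ and $\theta_{1,t},\dots,\theta_{j,t}$.

\begin{lemma}[Schedule]\label{lem:schedule}
Fix $t\in[T]$ and $j\in[L]$, and let $\phi_i=\psi(\theta_{j,t}-i)$ for $0\le i<m$.
\begin{enumerate}
\item[(a)] The phases $\theta_{1,t},\dots,\theta_{L,t}$ and $\F_{t-2N}$ are mutually independent. Each phase takes each value in $\{0,\dots,N-1\}$ with probability $p/N$, and equals $\infty$ with probability $q$.
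\item[(b)] For $0\le i<m$ with $t-i\ge1$,
\[
z^{(j)}_{t-i}=z^{(j-1)}_{t-i}+\phi_i\big(O_{j,t}-z^{(j-1)}_{t-i}\big).
\]
Both $O_{j,t}$ and $z^{(j)}_{t-m+1:t}$ are $\HH_{j,t}$-measurable.
\item[(c)] If a learner of level $j$ receives a bit in round $t$, then its pending action is $O_{j,t}$, and $\hat f_t=\ell_t(P^{(j)}_t)$.
\item[(d)] We have $\E\phi_0=\lambda$ and $\E[\phi_0(1-\phi_0)]\ge1/72$. For $0\le i<m$, we have $|\phi_i-\phi_0|\le i/\tau$, and $(\phi_0,\phi_i)$ has the same law as $(\phi_i,\phi_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The phase $\theta_{j,t}$ depends only on the $b_{j,s}$ with $t-2N+2\le s\le t$. For $0\le a<N$, it equals $a$ exactly when $\chi_{j,t-a}=1$. This event has probability $p/N$.

(b) If the level is active and $i\le\theta_{j,t}$, then $t-i$ and $t$ lie in the same excursion, and the formula is the update rule. In every other case $\phi_i=0$. Then $t-i$ lies either in no excursion, or in one that started at some $s'\le t-N$. In the latter case its phase is at least $N-i>5\tau$, since $i<m\le\tau$. Either way $\psi(\theta_{j,t-i})=0$, and the formula holds. Every target $o_{j,s}$ with $s\le t$ is $\F_{t-2N}$-measurable, so $O_{j,t}$ is $\HH_{j,t}$-measurable. The claim about $z^{(j)}_{t-m+1:t}$ now follows from the formula by induction on $j$.

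(c) All levels above $j$ are idle at time $t$. By (b), $P_t^{(L)}=P_t^{(j)}$, which gives the claim about $\hat f_t$. Let $s=t-\theta_{j,t}$. An excursion produces at most one bit, so any earlier bit sent to $\mathcal B_{j,k(s)}$ came from an excursion with start $s'\le s-N$ and $k(s')=k(s)$. These conditions force $\lfloor s'/N\rfloor\le\lfloor s/N\rfloor-4$, and hence $s'<s-3N$. That excursion ended before round $s-2N$. So the pending action is still $o_{j,s}=O_{j,t}$.

(d) Direct summation gives $\sum_a\psi(a)=4\tau$ and $\sum_a\psi(a)(1-\psi(a))=(\tau^2-1)/(3\tau)$. Multiplying by $p/(6\tau)$ gives $\E\phi_0=2p/3$ and
\[
\E[\phi_0(1-\phi_0)]=\frac p{18}(1-\tau^{-2})\ge\frac p{24}\ge\frac1{72}.
\]
The function $\psi$ is $1/\tau$-Lipschitz, which bounds $|\phi_i-\phi_0|$. Finally, $\psi(5\tau-a)=\psi(a)$ for all $a$. The map $a\mapsto5\tau+i-a$ therefore swaps $\psi(a)$ and $\psi(a-i)$. It permutes the set $\{0,\dots,5\tau+i\}\subseteq\{0,\dots,N-1\}$, whose elements are equally likely phases. Every other phase gives $\phi_0=\phi_i=0$.
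\end{proof}

Define the loss that the level-$j$ sequence would have in round $t$ if its current target were $o\in\K$:
\[
F_{j,t}(o)=\ell_t\Big(P_t^{(j-1)}+\sum_{i=0}^{m-1}\psi(\theta_{j,t}-i)\,G^{[i]}Y_{t-i}\big(o-z^{(j-1)}_{t-i}\big)\Big).
\]
The argument of $\ell_t$ is affine in $o$ and lies in $\mathcal Z_t$. So $F_{j,t}$ is convex with values in $[0,1]$. It is constant when level $j$ is idle. By Lemma~\ref{lem:schedule}(b), it is $\HH_{j,t}$-measurable and $F_{j,t}(O_{j,t})=\ell_t(P^{(j)}_t)$. Hence
\begin{equation}\label{eq:split}
\mathcal R_j=\E\sum_{t=1}^T\big(F_{j,t}(O_{j,t})-F_{j,t}(z)\big)+\E\sum_{t=1}^T\big(F_{j,t}(z)-\ell_t(P^*_t)\big).
\end{equation}
The next two subsections bound these two sums.

\subsection{Regret of the Base Learners}

\begin{lemma}[Learning cost]\label{lem:learn}
For every $j\in[L]$,
\[
\E\sum_{t=1}^T\big(F_{j,t}(O_{j,t})-F_{j,t}(z)\big)\le2\Gamma\sqrt{3\tau T}\;q^{-(L-j)/2}.
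\]
\end{lemma}

\begin{proof}
Let $X_t=F_{j,t}(O_{j,t})-F_{j,t}(z)$, and let $I_t$ indicate that level $j$ receives a bit in round $t$. Put $\omega=q^{L-j}/N$. The variables $r_{j,s}$ with $s>t-N$ are independent of $\HH_{L,t}$. Together with Lemma~\ref{lem:schedule}(a), this gives
\[
\E[I_t\mid\HH_{j,t}]=\omega\,\mathbf 1\{\theta_{j,t}<\infty\}.
\]
The variable $X_t$ is $\HH_{j,t}$-measurable and vanishes when $\theta_{j,t}=\infty$. Therefore
\begin{equation}\label{eq:thin}
\E\sum_tI_tX_t=\omega\,\E\sum_tX_t,\qquad \E\sum_tI_t=\omega pT .
\end{equation}

Let $\mathcal G$ be generated by all the variables $b$ and $r$, together with the seeds and the variables $U$ of the levels below $j$. The variables $b$ and $r$ determine all phases, and they determine which learner receives a bit in which round.

We claim that the bits and the points $z_t^{(j')}$ of every level $j'<j$ are $\mathcal G$-measurable. The point $z^{(j')}_t$ is determined by the phases and by the seeds and earlier bits of levels $1,\dots,j'$. By Lemma~\ref{lem:schedule}(c), a bit sent to level $j'$ in round $t$ equals $\mathbf 1\{U_{j',t}\le\ell_t(P_t^{(j')})\}$. The claim follows by induction on $t$. In particular, all the functions $F_{j,t}$ are $\mathcal G$-measurable.

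Condition on $\mathcal G$. Each learner $\mathcal B_{j,k}$ now receives bits in a fixed set of rounds, say $n_k$ of them, and the functions $F_{j,t}$ are fixed. Its seed and the variables $U_{j,t}$ are independent of $\mathcal G$. By Lemma~\ref{lem:schedule}(c), each of its bits is $\mathbf 1\{U_{j,t}\le F_{j,t}(O_{j,t})\}$, where $O_{j,t}$ is its pending action. Observation~\ref{obs:base} applies to each of the four learners and gives
\[
\E\Big[\sum_tI_tX_t\ \Big|\ \mathcal G\Big]\le\Gamma\sum_{k=0}^3\sqrt{n_k}\le2\Gamma\Big(\sum_tI_t\Big)^{1/2}.
\]
By Jensen's inequality and \eqref{eq:thin}, $\E\sum_tX_t\le2\Gamma\sqrt{pT/\omega}$. The lemma follows because $pN\le3\tau$.
\end{proof}

\subsection{Bounding Moving Cost}

\begin{lemma}[Excursions toward the comparator]\label{lem:move}
For every $j\in[L]$,
\[
\E\sum_{t=1}^T\big(F_{j,t}(z)-\ell_t(P^*_t)\big)\le(1-\lambda)\mathcal R_{j-1}+T\,\err(\tau)+\frac{\alpha m\bar D^2}{144}.
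\]
\end{lemma}

\begin{proof}
Let $\Delta_t=Y_t(z-z_t^{(j-1)})$ for $t\in[T]$, and let $\Delta_t=0$ for all other integers $t$. Define
\[
V_t=\sum_{i=0}^{m-1}G^{[i]}\Delta_{t-i},\qquad
S_t=\sum_{i=0}^{m-1}(1+i^2)\|G^{[i]}\|\,\|\Delta_{t-i}\| .
\]
Then $\|V_t\|\le S_t\le\bar D$ for all $t$, and $V_t=P_t^*-P_t^{(j-1)}$ for $t\in[T]$.

Fix $t\in[T]$. Write $P=P^{(j-1)}_t$, $\phi_i=\psi(\theta_{j,t}-i)$ and $\E'=\E[\,\cdot\mid\HH_{j-1,t}]$. By Lemma~\ref{lem:schedule}(a,b), this conditioning fixes $P$ and $\Delta_{t-m+1:t}$ and leaves the law of $\theta_{j,t}$ unchanged. We have
\[
F_{j,t}(z)=\ell_t(P+\phi_0V_t+\Xi),\qquad\text{where}\quad
\Xi=\sum_{i=0}^{m-1}(\phi_i-\phi_0)G^{[i]}\Delta_{t-i}.
\]
Both $P+\phi_0V_t$ and $P+\phi_0V_t+\Xi$ lie in $\mathcal Z_t$. By Lemma~\ref{lem:schedule}(d), $\|\Xi\|\le S_t/\tau$.

\paragraph{The gain from convexity.}
Assumption~\ref{asm:curv} gives
\[
\ell_t(P+\phi_0V_t)\le(1-\phi_0)\ell_t(P)+\phi_0\ell_t(P_t^*)-\frac\alpha2\phi_0(1-\phi_0)\|JV_t\|^2 .
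\]
Taking expectations and using Lemma~\ref{lem:schedule}(d), we obtain
\begin{equation}\label{eq:gain}
\E'\ell_t(P+\phi_0V_t)-\ell_t(P_t^*)\le(1-\lambda)\big(\ell_t(P)-\ell_t(P^*_t)\big)-\frac\alpha{144}\|JV_t\|^2 .
\end{equation}

\paragraph{The loss from memory.}
Let $C_t=\E'[\ell_t(P+\phi_0V_t+\Xi)-\ell_t(P+\phi_0V_t)]$. Since $\ell_t$ is $1$-Lipschitz, $C_t\le S_t/\tau$.

Suppose now that $\beta<\infty$. The function $g(\phi)=\nabla\ell_t(P+\phi V_t)$ is $\beta\|V_t\|$-Lipschitz on $[0,1]$, and smoothness gives
\[
C_t\le\sum_{i=0}^{m-1}\big\langle\E'[(\phi_i-\phi_0)g(\phi_0)],\ G^{[i]}\Delta_{t-i}\big\rangle+\frac{\beta S_t^2}{2\tau^2}.
\]
Because $(\phi_0,\phi_i)$ is exchangeable,
\[
\E'[(\phi_i-\phi_0)g(\phi_0)]=\tfrac12\,\E'\big[(\phi_i-\phi_0)\big(g(\phi_0)-g(\phi_i)\big)\big].
\]
This vector has norm at most $\beta\|V_t\|i^2/(2\tau^2)$. The sum over $i$ is therefore at most $\beta\|V_t\|S_t/(2\tau^2)$, and $C_t\le\beta S_t^2/\tau^2$.

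Whether or not $\beta$ is finite, the definition \eqref{eq:err} now gives
\begin{equation}\label{eq:loss}
C_t\le\err(\tau)+\mu S_t^2 .
\end{equation}

\paragraph{Comparing the two.}
By Cauchy--Schwarz, $S_t^2\le R_G\sum_i(1+i^2)\|G^{[i]}\|\|\Delta_{t-i}\|^2$. Sum this over $t$ and apply \eqref{eq:invert} to the sequence $(\Delta_t)$. Since $V_t=0$ unless $1\le t<T+m$,
\[
\sum_{t=1}^TS_t^2\le R_G^2\sum_{t=1}^T\|\Delta_t\|^2\le\frac{R_G^2}{\kappa_G}\Big(\sum_{t=1}^T\|JV_t\|^2+m\bar D^2\Big).
\]
Multiplying by $\mu$, we find that on every run
\[
\mu\sum_{t=1}^TS_t^2-\frac\alpha{144}\sum_{t=1}^T\|JV_t\|^2\le\frac{\alpha m\bar D^2}{144}.
\]
Add \eqref{eq:gain} and \eqref{eq:loss}, sum over $t$, take expectations and apply this inequality.
\end{proof}

\subsection{Concluding the Proof}

By \eqref{eq:split} and Lemmas~\ref{lem:learn} and~\ref{lem:move},
\[
\mathcal R_j\le(1-\lambda)\mathcal R_{j-1}+2\Gamma\sqrt{3\tau T}\,q^{-(L-j)/2}+T\,\err(\tau)+\frac{\alpha m\bar D^2}{144}.
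\]
Unrolling this recursion from $\mathcal R_0\le T$ gives
\[
\mathcal R_L\le(1-\lambda)^LT+2\Gamma\sqrt{3\tau T}\sum_{k=0}^{L-1}\Big(\frac{1-\lambda}{\sqrt q}\Big)^k+\frac1\lambda\Big(T\,\err(\tau)+\frac{\alpha m\bar D^2}{144}\Big).
\]
We have $\lambda\ge2/(3e)>1/5$, so $(1-\lambda)^LT\le1$. The ratio $(1-\lambda)/\sqrt q=(1+2q)/(3\sqrt q)$ is increasing for $q\ge1/2$ and equals $0.95$ at $q=0.64$. Since $1/2\le q\le1-1/e<0.64$, the series is at most $20$. As $40\sqrt3<70$, this proves \eqref{eq:main}.

Now let $\tau\ge12R_G\tau_\star/\sqrt{\kappa_G}$. Then $\tau\ge\tau_\star$ and $\mu\tau^2\ge\alpha\tau_\star^2$. We consider which term attains the minimum in \eqref{eq:rate}.
\begin{enumerate}
\item If $\tau_\star^2=\beta/\alpha$, then $\mu\ge\beta/\tau^2$, so $\err(\tau)=0$.
\item If $\tau_\star^5=\beta^2T$, then $T\,\err(\tau)\le T\beta\bar D^2/\tau_\star^2=\bar D^2\sqrt{\tau_\star T}$.
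\item If $\tau_\star^5=T/\alpha^2$, we use $S/\tau-\mu S^2\le1/(4\mu\tau^2)$ to get $T\,\err(\tau)\le T/(4\alpha\tau_\star^2)=\frac14\sqrt{\tau_\star T}$.
\item If $\tau_\star^3=T$, then $T\,\err(\tau)\le T\bar D/\tau_\star=\bar D\sqrt{\tau_\star T}$.
\end{enumerate}
Since $\bar D\ge1$, we have $T\,\err(\tau)\le\bar D^2\sqrt{\tau_\star T}$ in every case. \qed

\section{Proof of Lemma~\ref{lem:reduction}}\label{app:reduction}

\paragraph{Step 1: the BCO-M instance.}
Let $A_K=A+BKC$. Following \citet{ssh}, define the Markov operator
\[
G^{[0]}=\begin{bmatrix}0\\ I\end{bmatrix},\qquad
G^{[i]}=\begin{bmatrix}C\\ KC\end{bmatrix}A_K^{i-1}B\quad(i\ge1).
\]
Let $B_t=(y_t(K),Ky_t(K))$, and let $Y_t$ be the linear map $M\mapsto\sum_kM^{[k]}y_{t-k}(K)$. These do not depend on the controller's actions.

If $u_t=Ky_t+v_t$, then $x_{t+1}=A_Kx_t+Bv_t+BKe_t+w_t$. By linearity, the state differs from the state under $v\equiv0$ by the vector $\hat x_t$ of Algorithm~\ref{alg:control}. So the algorithm computes $y_t(K)$ correctly. Moreover, for any $M_1,M_2,\ldots\in\M$ and $v_t=Y_tM_t$,
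\begin{equation}\label{eq:unroll}
(y_t,u_t)=B_t+\sum_{i=0}^{t-1}G^{[i]}Y_{t-i}M_{t-i}.
\end{equation}
The BCO-M instance consists of $B_t$, $Y_t$, the matrices $G^{[0]},\dots,G^{[m-1]}$, and $\ell_t=c_t/G_c$.

\paragraph{Step 2: checking the assumptions.}
Under $v\equiv0$ the state has norm at most $\kappa^2(1+\ks\kappa)R_{w,e}/\gamma$. Hence $\|y_t(K)\|\le R_y$, and $\|Y_tM\|\le R_\M R_y$ for $M\in\M$. This gives $D=2R_\M R_y$.

For $i\ge1$ we have $\|G^{[i]}\|\le(1+\kappa)\kappa^2\ks^2(1-\gamma)^{i-1}$. Also $\sum_{i\ge1}(1+i^2)(1-\gamma)^{i-1}\le3/\gamma^3$. Therefore
\[
\sum_{i\ge0}(1+i^2)\|G^{[i]}\|\le R_G,\qquad\sum_{i\ge m}\|G^{[i]}\|\le R_Ge^{-\gamma(m-1)} .
\]
It follows that the points \eqref{eq:unroll} and the sets $\mathcal Z_t$ lie in the ball of radius $R$. On this ball $\ell_t$ takes values in $[0,1]$ and is $1$-Lipschitz and $\beta$-smooth.

Take $J=(1+\kappa^2)^{-1/2}\,[-K\ \ I]$. Then $\|J\|\le1$, $JG^{[0]}=(1+\kappa^2)^{-1/2}I$, and $JG^{[i]}=0$ for $i\ge1$. So \eqref{eq:invert} holds with $\kappa_G=1/(1+\kappa^2)$. The weaker convexity condition in the lemma says exactly that $c_t(P)-\frac\alpha2\|JP\|^2$ is convex. It follows from $\alpha$-strong convexity because $\|J\|\le1$. Dividing by $G_c$ gives Assumption~\ref{asm:curv} with parameter $\alpha/G_c$.

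\paragraph{Step 3: the truncation error.}
By \eqref{eq:unroll} and the choice of $m$, every sequence in $\M$ satisfies
\begin{equation}\label{eq:trunc}
\big|c_t(y_t,u_t)/G_c-f_t(M_{t-m+1:t})\big|\le R_\M R_yR_Ge^{-\gamma(m-1)}\le T^{-2}.
\end{equation}
Run Algorithm~\ref{alg:bco} twice with the same randomness. The \emph{real} run receives $c_t(y_t,u_t)/G_c$, and the \emph{ideal} run receives $f_t(M_{t-m+1:t})$. Suppose that their bits agree before round $t$. Then their decisions agree through round $t$, so their losses in round $t$ differ by at most $T^{-2}$. Both losses are determined independently of the variables $U_{j,t}$. The bits therefore first differ in round $t$ with probability at most $T^{-2}$.

Thus the two runs make the same decisions with probability at least $1-1/T$, and their expected values of $\sum_tf_t$ differ by at most $1$. Now apply \eqref{eq:trunc} to the real run and to the best fixed $M\in\M$. We obtain
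\[
\E[\Reg_T^\M]/G_c\le\max_{z\in\K}\E[\Reg_T(z)]+1+2/T,
\]
which proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct random costs, independent of the controller, under which the expected regret is at least the stated bound. Some realization of the costs then attains the bound.

\subsection{The Instance}

Take
\[
A=0,\quad B=(1,0)^\top,\quad C=I,\quad K=0,\quad e_t=0,\quad x_1=w_t=(0,\pi/2).
\]
Then $y_t=(u_{t-1},\pi/2)$, where $u_0=0$, and $y_t(K)=(0,\pi/2)$. Assumptions~\ref{asm:stable} and~\ref{asm:noise} hold with $\kappa=\ks=1$, $\gamma=1/2$ and $R_{w,e}=2$. The class $\M(1,1)$ contains every constant control in $[-1,1]$. (If one requires $x_1=0$, the choice $w_t=0$ and $e_t=(0,\pi/2)$ gives the same observations.)

In this appendix, write $\tau=\tau_\star\ge1$ and set
\[
\Lambda=\log_2(2T),\qquad
\epsilon=\frac{\sqrt{\tau/T}}{1000\,\Lambda^{3/2}},\qquad
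a=\max\{\alpha,\epsilon\},\qquad
\delta=\sqrt{\epsilon/a},\qquad b=\beta/4 .
\]
Then $\epsilon\le10^{-3}$, $\delta\le1$ and $a\le\min\{1,\beta/10\}$. Since $\epsilon\le\sqrt{\tau/T}$, the four terms in \eqref{eq:rate} give, in order,
\[
\alpha\tau^2\le\beta,\qquad\epsilon\tau^2\le\beta,\qquad\alpha\epsilon\tau^2\le1,\qquad\epsilon^2\tau^2\le1 .
\]
Together these say that
\begin{equation}\label{eq:params}
a\tau^2\le\beta\qquad\text{and}\qquad a\epsilon\tau^2\le1 .
\end{equation}

\paragraph{The noise.}
We use the multi-scale random walk of \citet{dekel}. For $t\ge1$, let $l(t)$ be the largest power of two dividing $t$, and let $\rho(t)=t-l(t)$. Put $W_0=0$ and $W_t=W_{\rho(t)}+\zeta_t$, where the $\zeta_t$ are independent $\mathcal N(0,\varsigma^2)$ variables and $\varsigma=1/(4\Lambda)$. For $t\le T$, the variable $W_t$ is a sum of at most $\Lambda$ increments. A Gaussian tail bound gives
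\begin{equation}\label{eq:clip}
\Pr\Big(\max_{t\le T}|W_t|>\tfrac12\Big)\le2Te^{-2\Lambda}\le\frac1{2T}.
\end{equation}
Let $n_t$ be the point of $[0,1]$ nearest to $\frac12+W_t$.

\paragraph{The costs.}
Let $h(r)=\sqrt{r^2+b^{-2}}-b^{-1}$, which is $|r|$ when $b=\infty$. This function is even, convex and $1$-Lipschitz, and $h(0)=0$. For $b<\infty$ it satisfies $h''\le b$ and
\begin{equation}\label{eq:huber}
h(r)\ge\frac{r^2}{|r|+2/b}\ge\frac13\min\{|r|,\ br^2\}.
\end{equation}
Draw $\sigma\in\{-1,1\}$ uniformly and independently of the walk. For $y=(y',y'')$, define
\[
c_t(y,u)=n_t+h(u-y')+\frac{3a}2\|(y,u)\|^2-\sigma\epsilon\sin(y'')\sin(u/\delta).
\]

We check Assumption~\ref{asm:cost}. Since $2\sin(y'')\sin(u/\delta)=\cos(y''-u/\delta)-\cos(y''+u/\delta)$, the Hessian of the last term has norm at most $\epsilon(1+\delta^{-2})\le2a$. The sum of the last two terms therefore has Hessian between $aI$ and $5aI$. Its value and gradient vanish at the origin. It follows that $c_t$ is nonnegative and $\alpha$-strongly convex. On the ball of radius $R$, which is an absolute constant, the values and the Lipschitz constant of $c_t$ are bounded by an absolute constant $G_c$.

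If $\beta<\infty$, then $c_t$ is infinitely differentiable with Hessian at most $(2b+5a)I\preceq\beta I$. Also $\nabla c_t(0)=0$, so $\|\nabla c_t(y,u)\|\le\beta\|(y,u)\|$.

\subsection{Reduction to a Movement Budget}

For a sequence of controls, define $\xi_t=\sin(u_t/\delta)$ and the total movement $H=\sum_{t=1}^Th(u_t-u_{t-1})$. Every policy pays $\sum_t(n_t+3a\pi^2/8)$, so we subtract this amount. The remaining cost of the controller is at least $H-\sigma\epsilon\sum_t\xi_t$. The remaining cost of the constant control $\sigma\delta/6$ is at most
\[
h(\delta/6)+\frac{3a\delta^2T}{36}-\epsilon T\sin\tfrac16
\le\tfrac16+\epsilon T\big(\tfrac1{12}-\sin\tfrac16\big)\le\tfrac16-0.08\,\epsilon T .
\]

Define a \emph{frozen} version of the controller. It follows the original until the next control would bring the cumulative movement above $2\epsilon T$. From that round on it repeats its previous control. Write $\tilde u_t$ for its controls and $\tilde\xi_t=\sin(\tilde u_t/\delta)$, with $\tilde u_0=\tilde\xi_0=0$. Its total movement is at most $2\epsilon T$ on every run.

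Run the two controllers with the same randomness and the same costs. Then
\[
H-\sigma\epsilon\sum_t\xi_t\ge-\sigma\epsilon\sum_t\tilde\xi_t .
\]
Indeed, if freezing never occurs, then $\tilde\xi=\xi$ and $H\ge0$. If it occurs, then $H>2\epsilon T$, so the left side exceeds $\epsilon T$. Consequently
\begin{equation}\label{eq:lb}
\E[\Reg^\M_T]\ge0.08\,\epsilon T-\tfrac16-\epsilon\,\E\Big[\sigma\sum_{t=1}^T\tilde\xi_t\Big].
\end{equation}

\subsection{Bounding the Information}

\begin{lemma}[Variation across scales]\label{lem:scales}
On every run of the frozen controller,
\[
Q:=\sum_{t=1}^T(\tilde\xi_t-\tilde\xi_{\rho(t)})^2\le\frac{64\Lambda T}{\tau}.
\]
\end{lemma}

\begin{proof}
The times $t$ with $l(t)>\tau$ are multiples of the least power of two above $\tau$. There are at most $T/\tau$ of them, and together they contribute at most $4T/\tau$.

Now let $l=l(t)\le\tau$. Put $S=|\tilde u_t-\tilde u_{\rho(t)}|$ and $H_t=\sum_{s=\rho(t)+1}^th(\tilde u_s-\tilde u_{s-1})$. Convexity gives $H_t\ge l\,h(S/l)$. By \eqref{eq:huber}, either $S\le3H_t$ or $S^2\le3lH_t/b$. When $b=\infty$, the first alternative holds and we read $1/b$ as $0$. Since $|\tilde\xi_t-\tilde\xi_{\rho(t)}|\le\min\{2,S/\delta\}$,
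\[
(\tilde\xi_t-\tilde\xi_{\rho(t)})^2\le\min\Big\{\frac{2S}\delta,\ \frac{S^2}{\delta^2}\Big\}\le H_t\Big(\frac6\delta+\frac{3l}{b\delta^2}\Big).
\]
For a fixed value of $l$, the intervals $(\rho(t),t]$ with $l(t)=l$ are disjoint. The corresponding $H_t$ therefore sum to at most $2\epsilon T$. There are at most $\Lambda$ powers of two in $[1,\tau]$, and they sum to at most $2\tau$. Using $\delta^2=\epsilon/a$ and then \eqref{eq:params}, we get
\begin{align*}
Q&\le\frac{4T}\tau+2\epsilon T\Big(\frac{6\Lambda}\delta+\frac{6\tau}{b\delta^2}\Big)
=\frac T\tau\Big(4+12\Lambda\sqrt{a\epsilon\tau^2}+\frac{12a\tau^2}b\Big)\\
&\le\frac T\tau(52+12\Lambda)\le\frac{64\Lambda T}\tau .\qedhere
\end{align*}
\end{proof}

Consider the frozen controller in the \emph{unclipped} game, where $n_t$ is replaced by $\frac12+W_t$. For this purpose, extend the original controller's rule arbitrarily to all real feedback values. By \eqref{eq:clip}, the two games coincide with probability at least $1-1/(2T)$. So the change alters $\E[\sigma\sum_t\tilde\xi_t]$ by at most $1$.

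Fix the controller's random seed. The observation $y_t$ is a function of its own past controls. Given the controls, observing the cost is equivalent to observing $Z_t=W_t-\sigma\epsilon\tilde\xi_t$. With $Z_0=0$,
\[
Z_t=Z_{\rho(t)}-\sigma\epsilon(\tilde\xi_t-\tilde\xi_{\rho(t)})+\zeta_t ,
\]
where $\tilde\xi_{1:t}$ is a function of $Z_{1:t-1}$ that does not depend on $\sigma$.

Let $\mathbb P_\pm$ be the law of $Z_{1:T}$ given $\sigma=\pm1$. The chain rule for relative entropy and Lemma~\ref{lem:scales} give
\[
\mathrm{KL}(\mathbb P_+\|\mathbb P_-)=\frac{2\epsilon^2}{\varsigma^2}\,\E_+[Q]\le\frac{2048\,\Lambda^3\epsilon^2T}\tau=2048\cdot10^{-6}.
\]
By Pinsker's inequality, the total variation distance between $\mathbb P_+$ and $\mathbb P_-$ is at most $0.032$. Since $|\sum_t\tilde\xi_t|\le T$, in the unclipped game
\[
\E\Big[\sigma\sum_t\tilde\xi_t\Big]=\frac12\Big(\E_+\sum_t\tilde\xi_t-\E_-\sum_t\tilde\xi_t\Big)\le0.032\,T .
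\]
Average over the seed and return to the original game. There $\E[\sigma\sum_t\tilde\xi_t]\le0.032\,T+1$, and \eqref{eq:lb} yields
\[
\E[\Reg_T^\M]\ge0.048\,\epsilon T-\tfrac16-\epsilon\ge0.04\,\epsilon T-1=\frac{\sqrt{\tau_\star T}}{25000\,\Lambda^{3/2}}-1 .
\]
This proves Theorem~\ref{thm:lower}. \qed

\end{document}
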